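# The Price of Shrinking a Percentile Bootstrap Interval Under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation error widens bootstrap confidence intervals (CIs) for input uncertainty. Shrinkage removes the extra width when the bootstrap distribution is normal, but it loses the percentile bootstrap's validity under unknown monotone transformations. We determine how much width must be given back to restore this validity in each tail. We use a Gaussian model of direct resampling with $B$ resamples and known, constant simulation variance. We consider all translation-equivariant CIs and measure width in the normal case. Given a sufficiently accurate point estimate at the original data, the smallest relative excess width is $B^{-1/6}$ up to logarithmic factors. Without a point estimate, it is $\exp\{-(\log B)^{1/2+o(1)}\}$. Both rates are attained by slightly widened shrinkage CIs preceded by a normality test. Both are faster than the logarithmic rates of Gaussian deconvolution.

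**Keywords:** bootstrap resampling • input uncertainty • shrinkage • lower bounds • deconvolution

## 1. Introduction

A stochastic simulation inherits the estimation error of its input distributions. Direct bootstrap resampling measures this input uncertainty (IU) by simulating at $B$ resamples of the data and reporting quantiles of the output averages (Barton and Schruben 1993). The averages also contain simulation error, so the CI tends to be too wide. Building on Davison and Hinkley (1997), Song et al. (2024) shrink the averages or their quantiles. They prove that the basic versions of their CIs attain the ideal width and coverage asymptotically when the plug-in estimator is asymptotically normal.

Their experiments favor the percentile versions: sample shrinkage (SSP) and quantile shrinkage (QSP). They relate the success of percentile intervals to a classical property, their condition (6). Without simulation error, the percentile interval is valid whenever some monotone transformation normalizes the estimator, even if the transformation is unknown (Efron and Tibshirani 1994). They also note that SSP, unlike QSP, needs no simulation at the original data.

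These observations raise two questions. How far can an interval be shrunk if it is to keep the transformation property? And is anything lost by omitting the point estimate? We answer both in a Gaussian model of the experiment. The *price of validity* is the smallest relative excess width, in the normal case, among translation-equivariant CIs that control both tail errors under every monotone transformation.

We make three contributions. First, with an accurate point estimate, the price is $B^{-1/6}$ up to logarithmic factors. It suffices to spend half of the replications on that estimate. Second, without a point estimate, the price is $\exp\{-(\log B)^{1/2+o(1)}\}$, so no polynomial rate is possible. Third, one modification of QSP and SSP attains both rates.

We now contrast these results with related work. First, sectioning (Glynn and Lam 2018), subsampling (Lam and Qian 2022) and the cheap bootstrap (Lam 2022, He et al. 2026) reduce computation, and He and Lam (2024) establish optimality of such intervals. These guarantees assume asymptotic normality on the original scale. Second, one can drop normality by deconvolving the simulation error. With normal errors, however, minimax rates under finite smoothness are logarithmic (Carroll and Hall 1988, Fan 1991). Ignatiadis and Wager (2022) and Xie (2026) construct intervals in that setting. Indeed, $B$ noisy outputs cannot distinguish a normal bootstrap distribution from one with $O(\log B)$ atoms (Wu and Verdú 2010). We avoid this obstruction because coverage averages over the input data. To cause undercoverage, one transformation must imitate normality at many data sets.

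Last, we borrow several ideas. Minimizing length at one function subject to coverage over a shape-constrained class follows Cai et al. (2013). Moment matching is a standard device for Gaussian mixtures. Our stability argument uses the functional equation behind the characterization of Kac (1939), and the link between zero-free transforms and normality (Marcinkiewicz 1939, Michelen and Sahasrabudhe 2019).

Section 2 formulates the problem, Section 3 gives the procedure, Section 4 states the theory and Section 5 concludes. All proofs are in the appendix.

## 2. Formulation

### 2.1. Direct Resampling Under a Monotone Transformation

Let $\psi$ be the performance measure, and let $F^c$, $\hat F_0$ and $\hat F_b$ be the true, empirical and resampled input distributions. Taken exactly, the transformation condition says that

$$\psi(F^c)=f(0),\qquad \psi(\hat F_0)=f(T),\qquad \psi(\hat F_b)=f(T+Z_b)$$

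for an unknown nondecreasing $f:\mathbb R\to\mathbb R$. Here $T$ represents the input data and $Z_b$ the $b$th resample. We observe the averages

$$Y_b=f(T+Z_b)+s\xi_b\quad(1\le b\le B),\qquad\text{and possibly}\qquad Y_0=f(T)+s_0\xi_0. \tag{1}$$

**Assumption 1** (Gaussian Model). *The variables $T,Z_b,\xi_b$ are independent standard normals. The constants $s>0$ and $0\le s_0\le s/\sqrt B$ are known.*

With $R$ replications per resample, the bound on $s_0$ corresponds to at least $BR$ replications at $\hat F_0$.

For fixed $B$ and continuous $f$, model (1) is a limit of the nonparametric bootstrap as the data size $n$ grows. Let $F^c$ have mean zero and variance one, and put $\psi_n(F)=n^{-1/2}f(\sqrt n\int x\,dF)$. Add independent, identically distributed simulation errors of variance $\sigma^2$, and let $R/n\to\sigma^2/s^2$. The averages multiplied by $\sqrt n$ then converge in distribution to (1). The central limit assumptions of Song et al. (2024) correspond to affine $f$, and their sample sizes give $s_0=0$. All our theorems concern model (1).

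Write $\gamma,\Phi,\varphi$ for the standard normal measure, distribution function and density. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A *rule* is a possibly randomized interval $I=[I_-,I_+]$ computed from the observations. We require translation equivariance: adding a constant to all observations shifts $I$ by that constant. A rule is *valid* if

$$P_f\{I_+<f(0)\}\le\alpha/2\quad\text{and}\quad P_f\{I_->f(0)\}\le\alpha/2\qquad\text{for every nondecreasing }f. \tag{2}$$

The ideal percentile interval $[f(T-z),f(T+z)]$ satisfies (2). Its width at $f(x)=\mu+\tau x$, $\tau>0$, is $2z\tau$. At this affine $f$, define the price

$$\Pi(B)=\inf_{I\text{ valid}}\frac{\mathrm E_f|I|}{2z\tau}-1 .$$

We write $\Pi_1(B)$ when $Y_0$ is available and $\Pi_0(B)$ when it is not.

### 2.2. Loss of Validity Under Shrinkage

Let $\hat G$, $\hat q_u$, $\bar Y$ and $\hat v$ be the empirical distribution function, $u$-quantile, mean and variance of $Y_1,\dots,Y_B$. Put $\hat\tau=\sqrt{(\hat v-s^2)_+}$ and $1-\hat c=\hat\tau/\sqrt{\hat v}$. Apart from a factor $B/(B-1)$ in $(1-\hat c)^2$, the shrinkage percentile intervals are

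$$[\hat c\hat\mu+(1-\hat c)\hat q_{\alpha/2},\ \hat c\hat\mu+(1-\hat c)\hat q_{1-\alpha/2}], \tag{3}$$

with $\hat\mu=Y_0$ for QSP and $\hat\mu=\bar Y$ for SSP.

They can violate (2) substantially. Take $f(x)=1\{x\ge0\}$ and write $\pi=\Phi(T)$, which is uniform. Let $B\to\infty$ and then $s\to\infty$. The upper endpoint tends to $f(T)+z\sqrt{\pi(1-\pi)}$ for QSP and to $\pi+z\sqrt{\pi(1-\pi)}$ for SSP. For $\alpha=0.05$, the upper tail errors therefore tend to $1/2$ and $1/(1+z^2)\approx0.21$, against a nominal $0.025$.

## 3. Tested Shrinkage

Let $L=\log B$ and $\epsilon=B^{-1/2}L$. Fix any $\kappa>0$, which keeps the shrinkage factor away from one.

**Algorithm 1** (Tested Shrinkage CI)

1. If $Y_0$ is available, set $\hat\mu=Y_0$ and $r=B^{-1/6}L$. Otherwise, set $\hat\mu=\bar Y$ and $r=\exp(-a\sqrt{L/\log L})$, where $a>0$ is a small absolute constant.
2. Test whether $\hat\tau\ge\kappa s$ and $\sup_y|\hat G(y)-\Phi((y-\hat\mu)/\sqrt{\hat v})|\le\epsilon$.
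3. If both conditions hold, return (3) extended by $r\hat\tau$ at each end.
4. Otherwise, return the direct percentile interval $[\hat q_{\alpha/8},\hat q_{1-\alpha/8}]$.

With $\hat\mu=Y_0$, the test also checks that the bootstrap outputs are centered at the point estimate. Thus it examines $f$ at a single random location, with almost no blurring by simulation error. This check accounts for the difference between the two rates.

## 4. Theory for the Price of Validity

Assumption 1 holds throughout. We write $c,C$ for positive constants that do not depend on $B$ and may change between occurrences.

**Theorem 1** (Price With a Point Estimate). *Fix $\alpha,s,\tau$. For all sufficiently large $B$,*

$$\frac{c\,B^{-1/6}}{\log B}\le\Pi_1(B)\le C\,B^{-1/6}\log B .$$

The exponent has a simple origin. A monotone $f$ can move the target by order $\ell$ while changing only on an interval of length $\ell$. Suitably balanced, this changes the output density by order $\ell^3$, whereas $B$ outputs resolve changes of order $B^{-1/2}$.

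**Theorem 2** (Price Without a Point Estimate). *Fix $\alpha,s,\tau$. For all sufficiently large $B$,*

$$\exp\big(-5\sqrt{\log B}\big)\le\Pi_0(B)\le C\exp\Big(-a\sqrt{\log B/\log\log B}\Big).$$

Here the hard transformation has small, rapid oscillations that imitate additional normal variability. Both lower bounds remain true if (2) is required only for smooth, strictly increasing $f$. The relative excess width of (3) at affine $f$ is $O(B^{-1/2})$. Hence, for every $s>0$, neither SSP nor QSP is valid once $B$ is large.

The upper bounds follow from the next result.

**Theorem 3** (Validity and Width of Tested Shrinkage). *There is $B_0(\alpha,\kappa)$ such that both versions of Algorithm 1 satisfy* (2) *for $B\ge B_0$. If $f(x)=\mu+\tau x$ with $\tau>\kappa s$, then $\mathrm E_f|I|\le2\tau(z+r)+O(\epsilon)$.*

The version without $Y_0$ rests on a stability property of monotone images of normal variables. For standard normal $Z$, define

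$$\Psi(t,\omega)=\mathrm Ee^{i\omega f(t+Z)},\qquad \Delta(t,\omega)=\Psi(t,2\omega)-\Psi(t,\omega)^3\Psi(t,-\omega).$$

The function $\Delta(t,\cdot)$ vanishes when $f(t+Z)$ is normal. Let $\operatorname{dev}(V)$ be the uniform distance on an interval $V$ from $f$ to the affine functions.

**Proposition 1** (Stability). *There are absolute constants $c_0,H_0>0$ with the following property. Let $f$ be nondecreasing with $|f(x)-x|\le1/100$ on $[-10,10]$. If $H\ge H_0$ and $|\Delta(t,\omega)|\le e^{-H^2}$ for $|t|\le H$ and $|\omega|\le1$, then $\operatorname{dev}[-c_0H,c_0H]\le e^{-c_0H}$.*

## 5. Conclusion

In the Gaussian model, shrinkage can keep the percentile bootstrap's transformation property at a vanishing cost in the normal case. The point estimate determines whether this cost decays polynomially.

Our results are asymptotic. We give no practical value of $B_0$, and Algorithm 1 is conservative when its test fails. The lower bounds concern equal-tailed rules that use only the outputs in (1). The remaining logarithmic gaps, and the price when only total coverage is controlled, are left open.

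## Appendix. Proofs

### A.1. Lower Bound in Theorem 1

By scaling, take the affine reference function to be $f(x)=x$. Under it, equivariance gives $I=T+J$ with $J=[J_-,J_+]$ independent of $T$. Let $\mathcal E=\mathrm E|J|-2z$, which we may assume finite. Every interval $J$ satisfies

$$\varphi(z)(|J|-2z)=\gamma(J)-(1-\alpha)+\int_{J\triangle[-z,z]}|\varphi(x)-\varphi(z)|\,dx. \tag{4}$$

The integral is at least $c\min\{1,(J_+-z)^2\}$, and $\mathrm E\gamma(J)$ is the coverage. Validity at the identity therefore gives

$$\mathrm E\min\{1,(J_+-z)^2\}\le C\mathcal E,\qquad \mathrm E\Phi(-J_+)\ge\alpha/2-\varphi(z)\mathcal E. \tag{5}$$

*The alternative.* Choose a smooth $\chi$ supported in $[-1,1]$ with

$$\chi(0)>0,\quad |\chi'|<\tfrac12,\quad \int\chi=0,\quad -\int x\chi=\tfrac12\int\chi^2=:m .$$

To obtain it, take $\chi=\theta\chi_1+m\chi_2$. Here $\chi_1$ is even with integral zero and $\chi_1(0)>0$, and $\chi_2$ is odd with $\int x\chi_2=-1$. The last condition is a quadratic equation in $m$, with a root of order $\theta^2$ for small $\theta>0$.

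Let $\chi_3$ be smooth, supported in $[-1,1]$, with integral one. Set $\ell=B^{-1/6}/L$ and

$$f(x)=x+p(x),\qquad p(x)=\ell\chi(x/\ell)-zm\ell^2\chi_3(x/\ell).$$

For large $B$, $f$ is strictly increasing and $d=f(0)$ is of exact order $\ell$. Moreover,

$$\int p=-zm\ell^3,\qquad \int xp=-m\ell^3+O(\ell^4),\qquad \tfrac12\int p^2=m\ell^3+O(\ell^4).$$

*The likelihood ratio.* Let $g_t$ and $g_t^0$ be the densities of $Y_1$ given $T=t$ under $f$ and under the identity. Put $u(x)=\varphi(x-t)$ and $v(x)=s^{-1}\varphi((y-x)/s)$. Taylor expansion gives

$$g_t(y)-g^0_t(y)=\int u(x)\{v(x+p(x))-v(x)\}\,dx=-m\ell^3(t+z)u(0)v'(0)+\text{remainder}.$$

The remainder is at most $C\ell^4\max|u^{(i)}(x)v^{(j)}(x')|$, with the maximum over $i+j\le3$ and $|x|,|x'|\le\ell$. Also

$$u(0)v(0)/g_t^0(y)=C\exp\{-(y+s^2t)^2/(2s^2(1+s^2))\}.$$

Consequently, for $|t|\le\sqrt{2L}$,

$$\sup_y|g_t/g_t^0-1|\le C\ell^3w(t),\qquad w(t)=(|t+z|+\ell)(1+|t|)^3 .$$

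For $|t|>\ell$, the conditional law of $Y_0$ is the same under both functions. Each summand of the conditional log likelihood ratio is $O(\ell^3w)$ and has mean $O(\ell^6w^2)$ under either law. By Hoeffding's inequality, the sum is at most $CL^{-5/2}w(t)=o(1)$ in absolute value, with probability at least $1-2/B$ under either law.

Let $\beta(t)=P(t+J_+<d)$. It follows that, for $\ell<|t|\le\sqrt{2L}$,

$$P_f(I_+<d\mid T=t)\ge\beta(t)-CL^{-5/2}w(t)\min\{\beta(t),1-\beta(t)\}-4/B. \tag{6}$$

*Conclusion.* We may assume $\mathcal E\le d$. The minimum in (6) is at most the probability that $t$ lies between $-z$ and $d-J_+$. Thus, by (5),

$$\int w\min(\beta,1-\beta)\,d\gamma\le C\,\mathrm E\min\{1,(|J_+-z|+\ell)^2\}=O(\ell).$$

Also $J_+\to z$ in probability, so the excluded values of $t$ contribute $o(\ell)$ to $\int\beta\,d\gamma$. Integrating (6) and using validity at $f$ yields

$$\alpha/2\ge\mathrm E\Phi(d-J_+)-o(\ell)\ge\alpha/2+\varphi(z)(d-\mathcal E)-o(\ell).$$

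Hence $\mathcal E\ge(1-o(1))d$. ∎

### A.2. Lower Bound in Theorem 2

Let $k$ be the smallest even integer at least $\sqrt{L/5}$, and let $b=\sqrt k$. We first construct a density $\nu$ on $[-4b,4b]$ that is at least $e^{-9k}$ there and matches the standard normal moments through order $k$.

With $P_j$ the Legendre polynomials, put $c_j=\int_{|y|>4b}P_j(y/b)\,d\gamma(y)$ and

$$\nu(x)=\varphi(x)1\{|x|\le4b\}+1\{|x|\le b\}\sum_{j=0}^k\frac{2j+1}{2b}c_jP_j(x/b).$$

Orthogonality gives the moment conditions. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(x)|\le(2|x|)^j$ outside it. Hence $|c_j|\le8^ke^{-8k}$, and for large $k$ the correction is smaller than $\varphi(b)/2$ in absolute value. This proves the lower bound on $\nu$.

Set $\sigma=e^{-10k}$, $h=e^{-k}$ and $\theta=\sqrt{1-\sigma^2}$. Let $Q$ be the quantile function of $\sigma W$, where $W\sim\nu$. Since $\sigma W$ has density at least $1/h$ on its support, $Q$ is $h$-Lipschitz. Define $p(x)=Q(1-x/h)$ on $[0,h)$ and extend it periodically. It has slope at least $-1$ and jumps only upward. Therefore

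$$f(x)=\theta x+p(\theta x)$$

is nondecreasing, and $d=f(0)=4b\sigma$.

Given $T=t$, write the density of $Y_1$ as an integral over $x=\theta(t+Z_1)$, and fix $x$ modulo $h$. Then $p(x)$ is constant, and what remains is a Riemann sum, with mesh $h$, of a Gaussian function of variance $\theta^2s^2/(\theta^2+s^2)$. By Poisson summation, its relative error is $O(e^{-c/h^2})=o(B^{-2})$. Up to this error, $Y_1$ has the law of $N(\theta t,\theta^2+s^2)+\sigma W$, with independent summands.

Now replace $W$ by a standard normal. Expand the normal density to order $k$, and use $\|\varphi^{(k)}\|_1\le\sqrt{k!}$, $\mathrm EW^k=\mathrm EZ^k\le\sqrt{k!}$ and $\theta^2+s^2\ge1$. The $L^1$ error is at most $2\sigma^k\le2B^{-2}$, and the resulting law is $N(\theta t,1+s^2)$.

The total variation distance between $\theta T$ and $T$ is $O(\sigma^2)$. So the joint laws of $Y_1,\dots,Y_B$ under $f$ and under the identity differ by $O(\sigma^2+1/B)=o(d)$. Upper-tail validity at $f$ and lower-tail validity at the identity give

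$$\mathrm E\{\Phi(J_+-d)-\Phi(J_-)\}\ge1-\alpha-o(d).$$

By (4), $\Phi(y)-\Phi(x)\le1-\alpha+\varphi(z)(y-x-2z)$ for $y\ge x$. For small $d$ this also holds when $x-d\le y<x$, because $1-\alpha>2z\varphi(z)$. Hence $\mathcal E\ge d-o(d)$. Since $d\ge e^{-20-\sqrt{20L}}$ and $\sqrt{20}<5$, the bound follows.

Finally, $f$ is an almost-everywhere limit of smooth, strictly increasing functions with the same value at zero. For fixed $B$, their output laws converge in total variation, so validity for smooth functions suffices. ∎

### A.3. Proof of Theorem 3

*Width.* When the test passes, the endpoints are $\hat\mu\pm\hat\tau(z+r+O(\epsilon))$. For affine $f$ with $\tau>\kappa s$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and normal and chi-squared tail bounds show that it fails with probability $O(B^{-2})$. The sample range has $L^2$ norm $O(\sqrt L)$, and $\mathrm E\hat\tau\le\tau+O(B^{-1/2})$. This gives the width bound.

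*Reduction.* By symmetry, consider only the upper tail. Let $G_t$ be the distribution function of $Y_1$ given $T=t$. Call $(\mu,\tau)$ a *fit at $t$* if $\tau\ge\kappa s$ and

$$\sup_y\big|G_t(y)-\Phi\big((y-\mu)/\sqrt{\tau^2+s^2}\big)\big|\le2\epsilon .$$

When $Y_0$ is used, require also $|\mu-f(t)|\le s\epsilon$. Let $z'=\Phi^{-1}(1-\alpha/3)$ and $V=(-z',-z)$. Define

$$\mathcal M=\{t>-z':\ \mu+(z+r/2)\tau<f(0)\text{ for some fit at }t\}.$$

Outside an event of probability $1/B$, we have $\|\hat G-G_T\|_\infty\le\epsilon$ and $|Y_0-f(T)|\le s\epsilon$. Then an upper miss in Step 3 implies $T\in\mathcal M$. Since $P(Y_1\ge f(0)\mid T)\ge\Phi(T)/2$, an upper miss in Step 4 implies $\Phi(T)\le\alpha/4+2\epsilon$, and so $T\le-z'$.

Suppose that validity fails along a sequence $B\to\infty$, with $f$, $s$ and $s_0$ allowed to vary. Then

$$\gamma(\mathcal M)\ge\gamma(V)-1/B. \tag{7}$$

Choose a bounded sequence $t_1\in\mathcal M$. Change the output units affinely so that its fit is $(t_1,1)$. In these units $s\le1/\kappa$. Dividing characteristic functions shows that $f(t_1+Z)-t_1$ converges in law to $N(0,1)$. By monotonicity, $f(x)\to x$ locally uniformly. Hence all fits at bounded $t$ satisfy $\mu-t\to0$ and $\tau\to1$, uniformly.

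**Case 1: $Y_0$ is used.** The condition $|\mu-f(t)|\le s\epsilon$ forces $\mathcal M\subset(-z',0)$. Take $t_1,t_2\in\mathcal M$ within $1/B$ of its infimum and supremum, and put $\mathcal M'=\mathcal M\cap[t_1,t_2]$. Then $t_2-t_1\ge c$ and $\gamma(\mathcal M')\ge\gamma(V)-2/B$.

Let $q(y)=\sup\{x:f(x)\le y\}-y$, which tends to zero locally uniformly. Define

$$a_t(y)=\frac{P\{f(t+Z)\le y\}-\Phi(y-t)}{\varphi(y-t)}=\int_0^{q(y)}e^{v(t-y)-v^2/2}\,dv .$$

This is nondecreasing in $t$, whatever the sign of $q(y)$. In particular $w=a_{t_2}-a_{t_1}\ge0$, and uniformly on bounded sets

$$w=(1+o(1))(t_2-t_1)q^2/2. \tag{8}$$

For each $t\in\mathcal M'$, choose a fit witnessing membership and put $l_t(y)=(y-\mu)/\tau-(y-t)$. Thus $l_{t_1}=0$. Fix a norm on affine functions and let $d\Gamma=e^{-\kappa^2y^2/4}d\gamma(y)$. For each fixed polynomial $P$,

$$\int P\,(a_t-l_t)\,d\Gamma=O(\epsilon+\|l_t\|^2). \tag{9}$$

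To see this, consider $\zeta(y)=P(y)e^{-\kappa^2y^2/4}\varphi(y)/\varphi(y-t)$. It is a polynomial times a Gaussian of variance $2/\kappa^2\ge2s^2$. Therefore it is the convolution of $N(0,s^2)$ with a function of bounded $L^1$ norm. The definition of a fit gives

$$\int\zeta(y)\big[P\{f(t+Z)\le y\}-\Phi(y-t+l_t(y))\big]dy=O(\epsilon),$$

and a Taylor expansion of $\Phi$ gives (9).

Put $\delta=\epsilon+\|l_{t_2}\|\to0$. By (9), $\int(1+y^2)w\,d\Gamma=O(\delta)$. For $t\in\mathcal M'$ we have $0\le a_t-a_{t_1}\le w$, so (9) with $P=1$ and $P=y$ gives $\|l_t\|=O(\delta)$. Thus

$$\mu=t+O(\delta),\qquad\tau=1+O(\delta),\qquad |f(t)-t|<C\delta\qquad(t\in\mathcal M'). \tag{10}$$

If $f(0)>0$, then $|q(y)|\ge y$ on $(0,f(0))$. So (8) gives $f(0)\le C\delta^{1/3}$, and every $t\in\mathcal M'$ satisfies $t\le-z-r/2+C\delta^{1/3}$. Comparison with the lower bound on $\gamma(\mathcal M')$ shows that

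$$r=O(\delta^{1/3}),\qquad |V\setminus\mathcal M'|=O(\delta^{1/3}). \tag{11}$$

In particular, $\epsilon=o(\delta)$.

We next show that the nonlinearity is spread evenly. Along a subsequence, $l_{t_2}/\delta$ tends to a nonzero affine function $l$. By (9), all moments of the positive measures $w\Gamma/\delta$ tend to those of $l\Gamma$. Hence $\int P^2l\,d\Gamma\ge0$ for all polynomials $P$. By density of polynomials, $l\ge0$ everywhere, so $l$ is a positive constant. The method of moments now gives weak convergence of $w\Gamma/\delta$ to $l\Gamma$.

Fix $n$, split $V$ into equal intervals $V_1,\dots,V_n$, and let $V_i'$ be their middle halves. By (8), eventually $\int_{V_i'}q^2\ge c\delta/n$, with $c$ independent of $n$.

Let $m_i=|V_i\setminus\mathcal M'|$, which tends to zero. Let $g(x)$ be the length of the largest interval that contains $x$ and avoids $\mathcal M'$, with $g=0$ on $\mathcal M'$. Monotonicity and (10) give

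$$|q(y)|\le C\delta+g(y+C\delta)+g(y-C\delta).$$

Near $V_i'$, the function $g$ is at most $m_i$ and is nonzero on a set of measure at most $m_i$. Therefore $c\delta/n\le C(\delta^2+m_i^3)$. Summing the resulting bounds on $m_i$ gives $|V\setminus\mathcal M'|\ge c\,n^{2/3}\delta^{1/3}$ eventually. For large $n$, this contradicts (11).

**Case 2: $Y_0$ is not used.** By (7), the part of $\mathcal M$ in some fixed bounded interval has measure at least $c$. Take $t$ in this part. Integration by parts on $[-L,L]$ shows that the characteristic functions of $G_t$ and its fitted normal law differ by $O(\epsilon L)$ on $[-2,2]$. Dividing by $e^{-s^2\omega^2/2}$ gives $|\Delta(t,\omega)|\le B^{-1/3}$ for $|\omega|\le1$.

Let $H=\lfloor\sqrt{L/\log L}/20\rfloor$ and $n=100H^2$. Choose $n$ such points $t$, separated by at least $c/n$. The function $\Delta(\cdot,\omega)$ is entire, with $|\Delta(t,\omega)|\le2e^{2|t|^2}$. Apply Hermite's interpolation formula at these points, with a contour of radius $7H$. For $|t|\le H$ it gives

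$$|\Delta(t,\omega)|\le B^{-1/3}(CH)^n+3^{1-n}e^{98H^2}\le e^{-H^2},$$

because $(CH)^n\le B^{1/8}$ eventually.

Proposition 1 applies. Put $\eta=e^{-c_0H}$. After a further affine change of units tending to the identity, $|f(x)-x|\le2\eta$ on $[-c_0H,c_0H]$. For $|t|\le c_0H/2$, the function $G_t$ is then uniformly within $C\eta$ of the $N(t,1+s^2)$ distribution function. So every fit there has $\mu=t+O(\eta)$ and $\tau=1+O(\eta)$.

Take $a=c_0/50$, so that $\eta=o(r)$. Then $\mathcal M\subset(-z',-z-r/4)\cup(c_0H/2,\infty)$. Hence $\gamma(\mathcal M)\le\gamma(V)-cr$, contradicting (7). ∎

Choosing $\kappa<\tau/s$ gives the upper bounds in Theorems 1 and 2.

### A.4. Proof of Proposition 1

All constants in this subsection are absolute. We use three classical facts (Ransford 1995, Section 4.3; Levin 1996, Lecture 11).

* *Two-constants theorem.* If $h$ is analytic with $|h|\le1$ on $|\lambda|<2$, and $|h|\le\eta$ on a unit segment centered at zero, then $|h|\le\eta^c$ on $|\lambda|\le1$.
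* *Minimum modulus theorem.* If $h$ is entire, $h(0)=1$ and $|h(\lambda)|\le e^{\ell|\lambda|}$, then for every $\rho>0$ we have $|h|\ge e^{-C_0\ell\rho}$ on some circle $|\lambda|=\rho'\in(\rho,4\rho)$.
* *Carathéodory's inequality.* If $h=\sum_{j\ge1}h_j\lambda^j$ is analytic with $\operatorname{Re}h\le X$ on $|\lambda|\le\rho$, then $|h_j|\le2X\rho^{-j}$.

Call $u$ *regular* if $|f(u+x)-f(u)-x|\le1$ for $|x|\le10$.

**Lemma 1** (Improvement). *There are integers $A,N_0$ such that the following holds for even $N\ge N_0$ and $X=AN$. Suppose that $f$ is nondecreasing, zero is regular, $\operatorname{dev}[-3X,3X]\le e^{-N}$, and $|\Delta(t,\omega)|\le e^{-X^2}$ for $|t|\le3X$, $|\omega|\le1$. Then $\operatorname{dev}[-2X,2X]\le2e^{-3N}$.*

**Proof.** We choose $A$ large and then $N_0$ large. Suppose the conclusion fails. The best affine approximation on $[-2X,2X]$ has slope in $[0.8,1.2]$. Normalize it to the identity and write $f(x)=x+p(x)$. Then

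$$\ell:=\sup_{|x|\le2X}|p|=\operatorname{dev}[-2X,2X]>e^{-3N},\qquad\sup_{|x|\le3X}|p|\le5e^{-N},$$

and the bound on $\Delta$ holds for $|\omega|\le1/2$. Put $\rho=X/\ell$, so that $e^N\le\rho\le e^{4N}$.

*Step 1: A differential equation.* Let $\tilde p$ be either $p_1=p1_{[-3X,3X]}$ or $p_2=p1_{[-2X,2X]}$. Define

$$M(u,\lambda)=\int e^{\lambda\tilde p(x)}\varphi(x-u)\,dx,\qquad K=\log M=\sum_{j\ge1}k_j(u)\lambda^j .$$

For $|\operatorname{Im}u|\le6$ and $|\lambda|\le4$, we have $M=1+O(e^{-N})$, so $K$ is analytic and small. From now on $u$ is real, with $|u|\le2X$ for $p_1$ and $|u|\le X$ for $p_2$.

Put $\Lambda(t,\lambda)=K(t+\lambda,\lambda)$. For real $t$ with $|t-u|\le2$, truncation gives

$$\Psi(t,\omega)=\exp\{i\omega t-\omega^2/2+\Lambda(t,i\omega)\}+O(e^{-X^2/4}).$$

Thus $\Lambda(t,2\lambda)-3\Lambda(t,\lambda)-\Lambda(t,-\lambda)=O(e^{-X^2/4})$ for these $t$ and $\lambda\in i[-\frac12,\frac12]$. The two-constants theorem, applied in each variable, bounds this expression by $\delta=e^{-cX^2}$ for complex $|t-u|\le1$, $|\lambda|\le1$.

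Since $2^j-3-(-1)^j\ge2^{j-1}$ for $j\ge3$, the coefficient of $\lambda^j$ in $\Lambda$ is at most $2^{1-j}\delta$ in modulus. The operator $1-\lambda\partial_\lambda+\frac12\lambda^2\partial_\lambda^2$ annihilates $\lambda$ and $\lambda^2$. Apply it to $\Lambda$ and set $t=u-\lambda$. With $D=\partial_u+\partial_\lambda$, we obtain

$$K-\lambda DK+\tfrac12\lambda^2D^2K=O(\delta),\qquad|\lambda|\le1. \tag{12}$$

Comparing coefficients gives

$$k_j''+2jk_{j+1}'+j(j+1)k_{j+2}=O(\delta),\qquad j\ge1. \tag{13}$$

*Step 2: A zero-free disc.* Use $p_2$ and fix $u=\pm X$. Define the entire functions of $\lambda$

$$F=\lambda M\,DM-\tfrac12\lambda^2\{MD^2M-(DM)^2\},\qquad W=M^2\partial_\lambda M-M\partial_\lambda F+2F\partial_\lambda M .$$

Equation (12) says that $K-F/M^2=O(\delta)$, and

$$W/M^3=\partial_\lambda M/M-\partial_\lambda(F/M^2). \tag{14}$$

Hence $|W|\le C\delta$ on $|\lambda|\le1/2$. Since $|p_2|\le\ell$, we also have $|W|\le C(1+|\lambda|)^2e^{3\ell|\lambda|}$ everywhere. Bound the Taylor coefficients of $W$ up to order $n$ using radius $1/2$, and the others using radius $8\rho$. This gives

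$$\sup_{|\lambda|\le4\rho}|W|\le C\delta(8\rho)^n+C\rho^2e^{24X}2^{-n}.$$

Take $n=C_1X$ with $C_1$ a large absolute integer. Because $(8\rho)^n\le e^{5C_1X^2/A}$, a large $A$ makes the right side at most $e^{-3C_0X}/(8\rho)$.

Integrate (14) around a circle supplied by the minimum modulus theorem for $M$. The last term integrates to zero. By the argument principle, the number of zeros of $M$ inside is at most $1/2$, and hence is zero. So $K$ is analytic on $|\lambda|\le\rho$, where $\operatorname{Re}K\le X$. Carathéodory's inequality gives $|k_j(\pm X)|\le2X\rho^{-j}$. Replacing $p_2$ by $p_1$ changes these coefficients by $O(e^{-X^2/2})=O(\delta)$.

*Step 3: Extension to the full window.* Use $p_1$, and let $S_j=\sup_{|u|\le2X}|k_j(u)|$. For $j\le8N$, integrating (13) twice shows that $k_j$ is within $CX^4(S_{j+1}+S_{j+2}+\delta)$ of an affine function. With Step 2 this gives, for some $Q=CX^4$,

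$$S_j\le4X\rho^{-j}+Q(S_{j+1}+S_{j+2}+\delta).$$

Also $S_j\le(20e^{-N})^j$, because $|K|\le1$ for $|\lambda|\le e^N/20$. Our choices ensure $Q\delta\le\rho^{-8N}$ and $40Q\le e^{N/2}$. Downward induction from $j=8N+1$ and $j=8N$ gives

$$S_j\le8X\rho^{-j}+(2Q)^{8N-j}(20e^{-N})^{8N}.$$

The last term is at most $e^{-4N^2}\le\rho^{-N}$. Thus $S_j\le9X\rho^{-j}$ for $j\le N$. In particular, $k_1$ is within $CX^3\ell^2<\ell/4$ of an affine function on $[-2X,2X]$.

*Step 4: Monotonicity.* The $N$th central moment of $p_1(u+Z)$ is $N!$ times the coefficient of $\lambda^N$ in $\exp(\sum_{j=2}^Nk_j\lambda^j)$. Cauchy's estimate at radius $\rho/\sqrt A$ gives

$$\mathrm E\{p_1(u+Z)-k_1(u)\}^N\le(e^{18}\ell/\sqrt A)^N .$$

Suppose $|p(u)-k_1(u)|\ge\ell/2$ for some $|u|\le2X$. Because $x+p(x)$ is nondecreasing, $|p-k_1(u)|\ge\ell/4$ on an interval of length $\ell/4$ adjacent to $u$. The moment is then at least $\varphi(1)(\ell/4)^{N+1}$. This forces $\ell\le C(4e^{18}/\sqrt A)^N<e^{-3N}$, which is false.

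So $|p-k_1|<\ell/2$ on $[-2X,2X]$. By Step 3, $\operatorname{dev}[-2X,2X]\le3\ell/4$, a contradiction. ∎

**Proof of Proposition 1.** Take $N_0$ even and large, and put $N_i=2^iN_0$ and $X_i=AN_i$.

*Starting the iteration.* For large $H$, every regular $u\in[-H,H]$ satisfies $\operatorname{dev}[u-3X_0,u+3X_0]\le e^{-N_0}$. Otherwise, translation gives counterexamples $f_n$ with zero regular, $f_n(0)=0$ and $\sup_{|\omega|\le1}|\Delta_n(0,\omega)|\to0$.

Write $\Psi_n$ for $\Psi_n(0,\cdot)$. Regularity gives $|\Psi_n|\ge1/2$ on $|\omega|\le1/100$. Since $|\Psi_n(\omega)|^4=|\Psi_n(2\omega)|+o(1)$, for each fixed $j$ we have $|\Psi_n|\ge2^{-4^{-j}}-o(1)$ on $|\omega|\le2^{-j}/100$. So the symmetrized laws of $f_n(Z)$ are tight. Zero is a median, so the laws themselves are tight.

The characteristic function of a subsequential limit satisfies $\Psi(2\omega)=\Psi(\omega)^3\Psi(-\omega)$ near zero. Thus $\log|\Psi|=O(\omega^2)$, and the limit has finite variance. Repeatedly halving $\omega$ shows that, near zero, $\log|\Psi|$ is quadratic and $\arg\Psi$ is linear. The limit is therefore normal, possibly degenerate. By monotonicity, $f_n$ converges locally uniformly to an affine function along the subsequence, a contradiction.

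*Iterating.* Let $U\le H/2$ be the largest integer such that all integers in $[-U,U]$ are regular. We claim that, for integer $u$,

$$|u|\le U-6(X_i-X_0)\quad\Longrightarrow\quad\operatorname{dev}[u-3X_i,u+3X_i]\le e^{-N_i}. \tag{15}$$

The case $i=0$ was just proved. For the inductive step, apply Lemma 1 at the centers $u+jX_i$, $|j|\le6$. Their windows lie in $[-H,H]$, so the bound on $\Delta$ is available. The overlapping affine approximations combine to give $\operatorname{dev}[u-6X_i,u+6X_i]\le Ce^{-3N_i}\le e^{-N_{i+1}}$.

At most $13X_i$ integers have $i$ as their largest admissible index in (15). Therefore

$$\sum_{|u|\le U}|f(u+1)-2f(u)+f(u-1)|\le52\sum_{i\ge0}X_ie^{-N_i}<1/100 .$$

So $f(u+1)-f(u)$ is within $3/100$ of one at $u=\pm U$. Together with (15) for $i=0$, this makes $\pm(U+1)$ regular. Hence $U=\lfloor H/2\rfloor$.

The largest admissible index at $u=0$ then has $X_i\ge H/25$. The proposition follows with $c_0=1/(25A)$. ∎
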